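# Why Does the Level of Clustering Matter in Paired Experiments? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Chaisemartin and Ramirez-Cuellar (2024) derive the biases of four clustered variance estimators used in paired experiments, and the limiting distributions of the corresponding $t$-statistics. We obtain all of these results from a two-by-two table of residuals and one identity for the empirical variance of a vector with random signs. The proof requires no law of large numbers and no bound on higher moments. It also shows that their boundedness and Lyapunov conditions can be deleted when the experiment grows by adding pairs.

---

In this paper, we give a short proof of the main result of de Chaisemartin and Ramirez-Cuellar (2024), hereafter CR. Their result concerns experiments where equally sized units, say villages, are paired, and a coin decides which village in each pair is treated. The researcher regresses villagers' outcomes on the treatment, with or without pair fixed effects, and clusters by village or by pair. CR find the limit of each of the four $t$-statistics. Clustering by pair gives a valid test. Clustering by village with pair fixed effects halves the variance estimate, so a nominal 5% test can reject a true null about one time in six.

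Two observations explain these results. First, the two regressions put the same weights on the outcomes. The four variance estimators can therefore be read off the average residuals of the treated and untreated villages. They involve only three empirical variances: those of the treated means, of the untreated means, and of their differences.

Second, each of these three vectors has coordinates $m_p+s_pc_p$, where $m_p$ and $c_p$ are fixed and $s_p=\pm1$ is the coin of pair $p$. Because $s_p^2=1$, its empirical variance equals a constant, plus one average of signs, minus the square of another. The expectation of this identity gives the finite-sample results, and the smallness of the two averages gives the limits of the variance estimators.

### Related literature

CR's proof begins with four separate evaluations of the sandwich formula, which also cover unequal unit sizes for use in their extensions. Two separate calculations then give the biases. The limits require a new argument, based on a moment lemma proved with Minkowski's inequality, a strong law for non-identically distributed variables applied to squares and cross-products, and Lyapunov's theorem. Here, one table replaces the four evaluations, and one identity replaces both bias calculations, the moment lemma, and every use of the strong law.

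Imai (2008) and Imai, King, and Nall (2009) obtain the bias of the pair-level variance estimator; see Ding (2023, Theorem 7.1) for a textbook proof. Bai et al. (2026) prove a bias formula, and consistency for the expectation, for a class containing that estimator. These results concern the pair-clustered part of CR's theorem. Bai et al. (2024) study both levels of clustering, but without fixed effects and with units sampled from a superpopulation.

Fogarty (2018) is closest to our method. He writes each pair's treated-minus-control difference as a constant plus a random sign times a constant, and he controls averages of signs by their second moments. Under fourth-moment conditions, he obtains covariate-adjusted versions of the pair-clustered limit. We borrow both devices. What we add is to apply them to each treatment arm separately, through one exact identity that yields the expectations and limits of all four estimators.

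Other ingredients are also known. Efron (1969) studies $t$-statistics through random signs. Chen and Feng (2027) use Fogarty's representation with conditions on maxima similar to ours. Our normal approximation is the classical characteristic-function argument (Billingsley 1995, Section 27), specialized to signs.

Section 1 states the results, Section 2 discusses the regularity conditions, and Section 3 concludes. Appendices A and B contain the entire proof of CR's results.

## 1. Theoretical Results

### 1.1 Setup

There are $P\ge2$ pairs, indexed by $p$, each made of two units $g\in\{1,2\}$. Observation $i$ of unit $g$ in pair $p$ has nonrandom potential outcomes $y_{igp}(0)$ and $y_{igp}(1)$. The unit's treatment is $W_{gp}\in\{0,1\}$, and we observe $Y_{igp}=y_{igp}(W_{gp})$. The first two assumptions are those of CR.

**Assumption 1** (Paired assignment).

1. Each pair has exactly one treated unit.
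2. The signs $s_p=W_{1p}-W_{2p}$ are independent and uniform on $\{-1,1\}$.

**Assumption 2** (Equal sizes). Every unit has the same number $N\ge1$ of observations.

Let $\widehat\tau$ be the coefficient of $W_{gp}$ in the OLS regression of $Y_{igp}$ on $W_{gp}$ and a constant. Let $\widehat\tau_{fe}$ be that coefficient when pair indicators replace the constant.

In either regression, index the observations by $j$. Let $z_j'$ be the rows of the design matrix $Z$, and let $r_j$ be the residuals. Given a partition into clusters $K$, the variance estimator of Liang and Zeger (1986) is
$$
(Z'Z)^{-1}\sum_K\Big(\sum_{j\in K}z_jr_j\Big)\Big(\sum_{j\in K}z_jr_j\Big)'(Z'Z)^{-1}.
$$
We denote its diagonal entry for the treatment by $\widehat{\mathbb V}_{pair}$ when the clusters are the pairs, and by $\widehat{\mathbb V}_{unit}$ when they are the units.

Vectors in $\mathbb R^P$ are multiplied coordinate by coordinate. Their mean and empirical variance are
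$$
\langle x\rangle=\frac1P\sum_px_p,\qquad S(x)=\big\langle (x-\langle x\rangle)^2\big\rangle .
$$
Let $\overline y_{gp}(d)=N^{-1}\sum_iy_{igp}(d)$. Define the pair midpoints $\mu_p,\nu_p$ and the half-gaps $a_p,b_p$ by
$$
\overline y_{1p}(1)=\mu_p+a_p,\quad \overline y_{2p}(1)=\mu_p-a_p,\qquad
\overline y_{1p}(0)=\nu_p+b_p,\quad \overline y_{2p}(0)=\nu_p-b_p .
$$
The average effect is $\tau_p=\mu_p-\nu_p$ in pair $p$, and $\tau=\langle\mu-\nu\rangle$ overall. The between-pair and within-pair covariances of the potential outcomes are
$$
\begin{aligned}
C_{bet}&=\big\langle(\mu-\langle\mu\rangle)(\nu-\langle\nu\rangle)\big\rangle,\\
C_{wit}&=\frac1{2P}\sum_{p,g}\big(\overline y_{gp}(1)-\mu_p\big)\big(\overline y_{gp}(0)-\nu_p\big)=\langle ab\rangle .
\end{aligned}
$$
Finally, let
$$
v_P=P\,\mathbb V(\widehat\tau),\qquad h_P=\frac1P\sum_p(\tau_p-\tau)^2=S(\mu-\nu),\qquad \Delta_P=C_{bet}-C_{wit}.
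$$

### 1.2 Finite-Sample Properties of the Variance Estimators

The following lemma is the main finite-sample result of CR.

**Lemma 1.1.** *Under Assumptions 1 and 2, $\widehat\tau=\widehat\tau_{fe}$, $\mathbb E[\widehat\tau]=\tau$, and the following hold.*

1. *$\widehat{\mathbb V}_{pair}(\widehat\tau)=\widehat{\mathbb V}_{pair}(\widehat\tau_{fe})$, and*
$$\mathbb E\Big[\frac P{P-1}\widehat{\mathbb V}_{pair}(\widehat\tau)\Big]=\mathbb V(\widehat\tau)+\frac{h_P}{P-1}\ \ge\ \mathbb V(\widehat\tau).$$
2. *$\widehat{\mathbb V}_{pair}(\widehat\tau)=2\,\widehat{\mathbb V}_{unit}(\widehat\tau_{fe})$.*
3. *Without fixed effects,*
$$\mathbb E\Big[\frac P{P-1}\big(\widehat{\mathbb V}_{unit}(\widehat\tau)-\widehat{\mathbb V}_{pair}(\widehat\tau)\big)\Big]=\frac{2C_{bet}}{P-1}-\frac{2C_{wit}}{P}.$$

*Point 2 holds for every assignment that treats one unit per pair, however it was drawn.*

*Proof.* See Appendix A.

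### 1.3 Large-Sample Properties of the $t$-Statistics

We now let $P\to\infty$. Both $N$ and the potential outcomes may change with $P$. A $t$-statistic is set to zero if its denominator vanishes.

**Assumption 3.**

1. $(v_P,h_P,\Delta_P)$ has a finite limit $(v,h,\Delta)$, with $v>0$ and $v+h+2\Delta>0$.
2. $\eta_P\equiv P^{-1/2}\max_p(|a_p|+|b_p|)\to0$.

This is weaker than CR's assumption. They impose Point 1, convergence of $\tau$, a Lyapunov condition, and a uniform bound $|\overline y_{gp}(d)|<M$. That bound gives $\eta_P\le2M/\sqrt P$, hence Point 2. The next theorem therefore contains the theorem in their Online Appendix B. Let
$$
\sigma^2_{pair}=\frac v{v+h},\qquad \sigma^2_{unit}=\frac v{v+h+2\Delta}.
$$

**Theorem 1.2.** *Under Assumptions 1, 2, and 3:*

1. *The two pair-clustered $t$-statistics satisfy*
$$\frac{\widehat\tau-\tau}{\sqrt{\widehat{\mathbb V}_{pair}(\widehat\tau)}}=\frac{\widehat\tau_{fe}-\tau}{\sqrt{\widehat{\mathbb V}_{pair}(\widehat\tau_{fe})}}\xrightarrow{d}\mathcal N(0,\sigma^2_{pair}).$$
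*Moreover, $\sigma^2_{pair}\le1$, with equality if $\tau_p=\tau$ for all $p$.*
2. *$(\widehat\tau_{fe}-\tau)\big/\sqrt{\widehat{\mathbb V}_{unit}(\widehat\tau_{fe})}\xrightarrow{d}\mathcal N(0,2\sigma^2_{pair})$.*
3. *$(\widehat\tau-\tau)\big/\sqrt{\widehat{\mathbb V}_{unit}(\widehat\tau)}\xrightarrow{d}\mathcal N(0,\sigma^2_{unit})$.*
4. *$\sigma^2_{unit}\le\sigma^2_{pair}$ if and only if $\Delta\ge0$, and the inequality is strict if and only if $\Delta>0$.*

*Proof.* See Appendix B.

Point 2 is the source of the over-rejection. If every $\tau_p$ is zero, the two-sided test with critical value 1.96 rejects with probability tending to $2(1-\Phi(1.96/\sqrt2))\approx0.166$.

In Point 4, CR state the weak inequality with the condition that the limit $\Delta$ be "positive." That word has to be read as "nonnegative," because the two variances coincide when $\Delta=0$.

## 2. Extensions

CR's proofs treat the pairs as the terms of a single infinite sequence. In that setting, Point 2 of Assumption 3 is automatic.

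**Lemma 2.1.** *Suppose that Assumptions 1 and 2 hold, and that the means $\overline y_{gp}(d)$ do not depend on $P$. Then Point 1 of Assumption 3 implies Point 2.*

*Proof.* See Appendix C.

Thus, when the experiment grows by adding pairs, the existence of the limits in Point 1 is all that the theorem requires. Boundedness, the Lyapunov condition, and convergence of $\tau$ can all be dropped.

When the outcomes may change with $P$, Point 2 cannot simply be omitted. Take $a_1=\sqrt P$, and set every other coordinate of $a,b,\mu,\nu$ to zero. Then $(v_P,h_P,\Delta_P)=(1,0,0)$, but the pair-clustered $t$-statistic equals $s_1/\sqrt{1-1/P}$, which has no normal limit.

## 3. Conclusion

In a paired experiment with equally sized units, the four clustered variance estimators are built from three empirical variances, all of the same form. One expansion of that form gives their biases and their limits. It proves CR's results in full, under weaker regularity conditions.

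---

# Appendix

## A. Proof of Lemma 1.1

Let $A_p$ and $B_p$ be the average observed outcomes of the treated and untreated units of pair $p$, and let $D=A-B$.

### The table of residuals

Without fixed effects, the fitted values are $\langle A\rangle$ in treated units and $\langle B\rangle$ in untreated units. With fixed effects, they are $(A_p+B_p)/2\pm\langle D\rangle/2$, with the plus sign in the treated unit. The average residuals in pair $p$ are then:

| | Treated unit | Untreated unit |
|---|:---:|:---:|
| Without fixed effects | $A_p-\langle A\rangle$ | $B_p-\langle B\rangle$ |
| With fixed effects | $(D_p-\langle D\rangle)/2$ | $-(D_p-\langle D\rangle)/2$ |

These are indeed the OLS fits, because they lie in the span of the regressors and satisfy the normal equations: each entry of the table sums to zero over $p$, and the entries of the second row cancel within each pair. Hence $\widehat\tau=\widehat\tau_{fe}=\langle D\rangle$.

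In either regression, let $\ell_j$ be the treatment entry of $(Z'Z)^{-1}z_j$. By definition, the treatment coefficient is $\sum_j\ell_jY_j$, and its clustered variance estimator is $\sum_K(\sum_{j\in K}\ell_jr_j)^2$. The coefficient equals $\langle D\rangle$ for every outcome vector, so $\ell_j=1/(NP)$ for treated observations and $\ell_j=-1/(NP)$ for the others.

Therefore, in each row of the table, $P^2\widehat{\mathbb V}_{unit}$ is the sum over $p$ of the two squared entries, and $P^2\widehat{\mathbb V}_{pair}$ is the sum over $p$ of their squared difference:
$$
\begin{gathered}
P\widehat{\mathbb V}_{pair}(\widehat\tau)=P\widehat{\mathbb V}_{pair}(\widehat\tau_{fe})=S(D),\\
P\widehat{\mathbb V}_{unit}(\widehat\tau_{fe})=\tfrac12S(D),\qquad P\widehat{\mathbb V}_{unit}(\widehat\tau)=S(A)+S(B).
\end{gathered}\tag{1}
$$
This proves Point 2 and the first claim of Point 1, without using the distribution of the signs.

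### The identity

Unit 1 is treated exactly when $s_p=1$, so
$$
A=\mu+sa,\qquad B=\nu-sb,\qquad D=(\mu-\nu)+s(a+b).\tag{2}
$$
The signs are centered and orthonormal, so every nonrandom $x\in\mathbb R^P$ satisfies
$$
\mathbb E\big[\langle sx\rangle\big]=0,\qquad \mathbb E\big[\langle sx\rangle^2\big]=\langle x^2\rangle/P.\tag{3}
$$
In particular, $\widehat\tau-\tau=\langle s(a+b)\rangle$ has mean zero, and $v_P=\langle(a+b)^2\rangle$.

Each vector in (2) has the form $X=m+sc$, with $m$ and $c$ nonrandom. Expanding the variance of a sum and using $(sc)^2=c^2$ gives
$$
S(X)=S(m)+\langle c^2\rangle+2\big\langle sc\,(m-\langle m\rangle)\big\rangle-\langle sc\rangle^2.\tag{4}
$$

### Points 1 and 3

By (3) and (4),
$$
\frac{\mathbb E[S(X)]}{P-1}=\frac{S(m)}{P-1}+\frac{\langle c^2\rangle}P.\tag{5}
$$
For $X=D$, the right-hand side is $h_P/(P-1)+\mathbb V(\widehat\tau)$. With (1), this proves Point 1.

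Next, add (5) for $X=A$ and $X=B$, and subtract it for $X=D$. Point 3 follows from (1) and from
$$
S(\mu)+S(\nu)-S(\mu-\nu)=2C_{bet},\qquad \langle a^2\rangle+\langle b^2\rangle-\langle(a+b)^2\rangle=-2C_{wit}.\tag{6}
$$
**QED.**

## B. Proof of Theorem 1.2

### The denominators

For $X=m+sc$ among $A,B,D$, let $Q_X=S(m)+\langle c^2\rangle\ge0$ be the nonrandom part of (4). Then
$$
Q_D=v_P+h_P,\qquad Q_A+Q_B=v_P+h_P+2\Delta_P,\tag{7}
$$
where the second equality uses (6). By Assumption 3, all three $Q_X$ are bounded, and
$$
\mathbb E\,|S(X)-Q_X|\ \le\ 2\sqrt{\frac{\langle c^2(m-\langle m\rangle)^2\rangle}P}+\frac{\langle c^2\rangle}P\ \le\ 2\eta_P\sqrt{Q_X}+\eta_P^2\ \longrightarrow\ 0 .
$$
The first inequality uses (3), (4), and Cauchy–Schwarz. The second uses $c_p^2\le P\eta_P^2$ and $S(m)\le Q_X$. By Markov's inequality and (7),
$$
S(D)\xrightarrow{\mathbb P}v+h>0,\qquad S(A)+S(B)\xrightarrow{\mathbb P}v+h+2\Delta>0.\tag{8}
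$$

### The numerator

Fix $t\in\mathbb R$ and let $x_p=t(a_p+b_p)/\sqrt P$. Then $\sum_px_p^2=t^2v_P$ and $|x_p|\le|t|\eta_P$, so
$$
\Big|\mathbb E\,e^{it\sqrt P(\widehat\tau-\tau)}-e^{-t^2v_P/2}\Big|
=\Big|\prod_p\cos x_p-\prod_pe^{-x_p^2/2}\Big|
\le\sum_p\frac{x_p^4}8\le\frac{t^4\eta_P^2v_P}8\longrightarrow0 .
$$
The equality uses the independence of the signs. For the first inequality, replace the factors one at a time: all of them lie in $[-1,1]$, and both $\cos x$ and $e^{-x^2/2}$ lie between $1-x^2/2$ and $1-x^2/2+x^4/8$.

Pointwise convergence to the characteristic function of a distribution implies convergence to that distribution (Lévy's continuity theorem). Thus
$$
\sqrt P(\widehat\tau-\tau)\xrightarrow{d}\mathcal N(0,v).\tag{9}
$$

### Points 1 to 4

By (1), the statistics in Points 1, 2, and 3 equal $\sqrt P(\widehat\tau-\tau)$ divided by the square root of $S(D)$, $S(D)/2$, and $S(A)+S(B)$, respectively. Their limits follow from (8), (9), and Slutsky's lemma.

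The rest of Point 1 holds because $h\ge0$, with $h=0$ if $\tau_p=\tau$ for all $p$. Point 4 holds because $1/\sigma^2_{unit}-1/\sigma^2_{pair}=2\Delta/v$.

**QED.**

## C. Proof of Lemma 2.1

Let $q_P=v_P+h_P+2\Delta_P$, which converges. Equation (7) does not rely on Assumption 3, and it gives
$$
Pq_P=\min_u\sum_{p\le P}(\mu_p-u)^2+\min_u\sum_{p\le P}(\nu_p-u)^2+\sum_{p\le P}(a_p^2+b_p^2).
$$
Both minima are nondecreasing in $P$. Therefore
$$
a_P^2+b_P^2\ \le\ Pq_P-(P-1)q_{P-1}\ =\ P(q_P-q_{P-1})+q_{P-1}\ =\ o(P).
$$
For any $\varepsilon>0$, we thus have $a_p^2+b_p^2\le\varepsilon p$ for all but finitely many $p$. Hence $\max_{p\le P}(a_p^2+b_p^2)\le\varepsilon P$ for all large $P$, and then $\eta_P^2\le2\varepsilon$.

**QED.**
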